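# Fekete Partitions and the Mean-square Stabilizable Region of Networked Feedback Systems with Random Pole Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a square plant of relative degree one, controlled by linear time invariant (LTI) output feedback over $r$ parallel packet dropping channels, with one non-minimum phase zero attached to each channel. Its Wonham decomposition forms are known to give hyper-rectangles of admissible dropout probabilities. Generically, each form assigns all unstable poles to one channel. We ask which divisions of the poles describe the rest of the admissible region. For $n$ simple unstable poles with independent random directions of bounded density, they are the *Fekete partitions*, which minimize the Green energy within classes of prescribed sizes. With high probability, the region equals the union of their hyper-rectangles up to an explicit factor. For fixed $r$ and fixed zeros, this factor is polynomial in $n$ and in the inverse separation of the poles from each other, from the zeros and from infinity. When the poles have a regular limiting distribution, we obtain the exact limit shape of the region. An example shows that the admissible blocking packet dropout probability can be exponentially larger than every Wonham bound. For minimum phase plants with such random directions, the blocking probability alone decides stabilizability up to a polynomial factor, without resource allocation or coding.

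## 1 Introduction

The mean-square stabilizability of a single-input plant by state feedback over a lossy channel depends only on the product of its unstable poles [2]. For multi-input plants, equally explicit conditions are known when the designer may allocate capacity among the channels [3] or, in continuous time, add an encoder and a decoder [4]. When the channels are given, the exact tests are generalized eigenvalue problems [5], [6]. They decide each instance, but they do not display the shape of the admissible region.

Su, Lu, Wu, Fu and Chen [1] studied this region for plants with one non-minimum phase zero per input. They expressed it through a family of scaled inner matrices. They also showed that each Wonham decomposition form [7] divides the unstable poles among the channels, and that the resulting single-input thresholds span an admissible hyper-rectangle. Its volume is a value of the *blocking packet dropout probability*, the probability that all channels fail at once. The later work [6] extends the exact test to correlated uncertainties, and its explicit sufficient condition rests on the same triangular structure.

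If the poles are simple and every input reaches every pole, each Wonham form loads one channel and leaves the others idle. This raises a question: **how does a typical plant divide its poles among the channels when all of them are used?**

We answer it for random pole directions. Regard the poles as charges which repel only when they are assigned to the same channel, and take a division of least energy for each list of class sizes. Under Assumptions 1 and 2 below, the hyper-rectangles of these divisions approximate the whole region from inside and outside (Theorem 1). They do not depend on the directions. We then derive a limit shape (Theorem 2) and treat minimum phase plants (Theorem 3).

The estimates are meant for a fixed number of channels and many unstable poles. With polynomially separated poles bounded away from the unit circle, the single-channel thresholds are exponentially small while our error factors are polynomial. For small plants the numerical tests of [5], [6] are more accurate.

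The proofs use Potapov's factorization [8] and a matrix version of the classical fact that Fekete points have bounded Lagrange polynomials [9]. The limiting problem is a vector relative of the constrained energy problem of [10], [11]. Random directions also appear in the analysis of block Krylov methods, where the starting block is an unweighted Gaussian matrix [13], [14]. Here the channel weights may be exponentially unequal and are chosen after the directions are drawn. The main step, Lemma 4, compares two inner matrices under arbitrary weights.

Section 2 formulates the problem, and Section 3 develops the comparison with diagonal inners. Section 4 contains the main results and Section 5 concludes. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for the $j$-th unit column and $\wedge^k$ for the $k$-th exterior power. Let $\mathbb X=\{|z|>1\}\cup\{\infty\}$, and let $\mathcal H_2$ be the Hardy space of $\mathbb C^r$-valued functions on $\mathbb X$. An *inner* is a square rational matrix that is analytic on $\mathbb X$ and unitary on the unit circle. Put
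$$
m_\lambda(z)=\frac{z-\lambda}{\bar\lambda z-1},\qquad \varrho(z,\lambda)=|m_\lambda(z)|,\qquad g=-\log\varrho .
$$
Then $\varrho$ is the pseudo-hyperbolic metric of $\mathbb X$, $g$ is its Green function, and $\varrho(\infty,\lambda)=1/|\lambda|$.

## 2 Problem Formulation

A proper LTI controller computes $u$ from the output of a discrete-time plant $G$. The $j$-th plant input is $\alpha_j(k)u_j(k)$, where the $\alpha_j(k)\in\{0,1\}$ are independent and vanish with probability $p_j$. Let $\mathcal P$ be the set of $p\in(0,1)^r$ for which some such controller makes the loop mean-square stable. The supremum of the admissible blocking probabilities is
$$
\beta=\sup_{p\in\mathcal P}\ \prod_{j=1}^r p_j .
$$

**Assumption 1.** The plant is a real rational $r\times r$ matrix, $r\ge2$, of the form
$$
G=G_0\,\mathrm{diag}\{1-z_1z^{-1},\dots,1-z_rz^{-1}\},\qquad z_j\in\mathbb R,\quad |z_j|>1 .
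$$
Here $G_0$ has no finite zero in $|z|\ge1$ and no pole on the unit circle, and $\lim_{z\to\infty}zG_0(z)$ is invertible. Its unstable poles $\lambda_1,\dots,\lambda_n$, $n\ge1$, are distinct, have McMillan degree one, and differ from the $z_j$.

The *minimum phase case* means $G=G_0$, with the same conditions on $G_0$.

The *direction* $b_i$ of $\lambda_i$ is a unit row spanning the row space of the residue of $G$ at $\lambda_i$. In a minimal realization $(A,B,C)$, it is proportional to the corresponding left eigenvector of $A$ times $B$.

**Assumption 2.** The poles and zeros are fixed, and conjugate poles have conjugate directions. Apart from this constraint, the directions are independent. Each has density at most $\theta$ with respect to the uniform distribution on the unit sphere of $\mathbb R^r$ for a real pole, or of $\mathbb C^r$ for a nonreal pole.

For example, $\theta=1$ if $A$ is in real modal form and $B$ has independent standard Gaussian entries.

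We next recall the inner associated with nonzero rows $c_1,\dots,c_n$. There is an inner $M$ with
$$
c_iM(\lambda_i)=0\quad(1\le i\le n),\qquad \det M=\text{const}\cdot\prod_i m_{\lambda_i}.
$$
It is built one pole at a time [8]. If $M^{(i)}$ is the inner for the data without the index $i$, then
$$
M=M^{(i)}V_i,\qquad V_i=I+(m_{\lambda_i}-1)\eta_i\eta_i^*,\qquad
\eta_i^*=\frac{c_iM^{(i)}(\lambda_i)}{\|c_iM^{(i)}(\lambda_i)\|}. \tag{1}
$$
Counting codimensions gives $M\mathcal H_2=\{f:c_if(\lambda_i)=0\text{ for all }i\}$. Hence $M$ is unique up to a constant unitary right factor. After normalizing $M^{(i)}$, we may therefore use (1) for any $i$.

For $D=\mathrm{diag}\{d_1,\dots,d_r\}>0$, let $M_D$ be the inner for the rows $c_i=b_iD$. Define
$$
q_j(M)=\|M^{-1}(\infty)e_j\|^2+(z_j^2-1)\big\|[M^{-1}(z_j)-M^{-1}(\infty)]e_j\big\|^2 .
$$
In the minimum phase case, omit the second term.

**Lemma 1** ([1], Theorem 1 and Appendices A, C and D). *Under Assumption 1, or in the minimum phase case, $p\in\mathcal P$ if and only if some diagonal $D>0$ satisfies $p_jq_j(M_D)<1$ for all $j$.*

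To match the notation of [1], let $\mu=\mathrm{diag}\{1-p_j\}$. The inner $M_{\Gamma in}$ used there has left null vectors $b_i\mu\Gamma^{-1/2}$. Thus $D=\mu\Gamma^{-1/2}$, and $q_j$ is the quantity $1+J_{\Gamma,j}$.

Put
$$
a_j(M)=\max\{\|M^{-1}(\infty)e_j\|,\ \|M^{-1}(z_j)e_j\|\}.
$$
The triangle and Cauchy–Schwarz inequalities give
$$
(1-z_j^{-2})\,a_j(M)^2\le q_j(M)\le4z_j^2\,a_j(M)^2 . \tag{2}
$$

## 3 Fekete Partitions and Diagonal Inners

A *partition* $\pi=(S_1,\dots,S_r)$ divides $\{1,\dots,n\}$ into $r$ labelled classes, which may be empty. Its *type* is $\mathbf n=(|S_1|,\dots,|S_r|)$. There are at most $(n+1)^{r-1}$ types.

**Definition 1.** A *Fekete partition* is a partition that maximizes
$$
w(\pi)=\prod_{j=1}^r\ \prod_{\substack{i,l\in S_j\\ i<l}}\varrho(\lambda_i,\lambda_l)
$$
among the partitions of its type.

Let $m_S=\prod_{i\in S}m_{\lambda_i}$ and $M_\pi=\mathrm{diag}\{m_{S_1},\dots,m_{S_r}\}$. For every $D$, this is the inner of the decoupled directions $b_i=e_j^T$, $i\in S_j$. We have $q_j(M_\pi)=1/\hat p_j(S_j)$, where
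$$
\hat p_j(S)=\Big[\,|m_S(\infty)|^{-2}+(z_j^2-1)\,\big|m_S(z_j)^{-1}-m_S(\infty)^{-1}\big|^2\Big]^{-1}. \tag{3}
$$
This is the single-input threshold of [1] for the poles in $S$ and the zero $z_j$. We use the formula even if these poles are not closed under conjugation. Note that $\hat p_j(\emptyset)=1$.

Random directions and Fekete partitions have the following property in common.

**Definition 2.** Given $D>0$, put $Y_i=DM_D^{(i)}(\lambda_i)$. The directions are *$\kappa$-aligned for $D$* if
$$
\|Y_i\|\le\kappa\|b_iY_i\|,\qquad i=1,\dots,n .
$$
A partition is *aligned for $D$* if its decoupled directions are $1$-aligned for $D$.

**Lemma 2.** *(a) For every $D>0$ there is a type all of whose Fekete partitions are aligned for $D$. (b) Every Fekete partition is aligned for some $D>0$.*

**Lemma 3.** *Under Assumption 2, let $0<\varepsilon<1$ and*
$$
\kappa=8r\theta(n+1)^r/\varepsilon . \tag{4}
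$$
*With probability at least $1-\varepsilon$, the directions are $\kappa$-aligned for all diagonal $D>0$ simultaneously.*

Alignment involves one pole at a time, yet it nearly determines the inner. Define the separation
$$
\delta=\min\Big\{\min_{i\ne l}\varrho(\lambda_i,\lambda_l),\ \min_{i,j}\varrho(z_j,\lambda_i),\ \min_i|\lambda_i|^{-1}\Big\}.
$$

**Lemma 4.** *Suppose that the directions are $\kappa$-aligned for $D$ and that $\pi$ is aligned for the same $D$. Put $N=M_D^{-1}M_\pi$ and $L=5n\sqrt\kappa/\delta^2$. Then*
$$
\max\{\|N(z)\|,\ \|N(z)^{-1}\|\}\le L^{r-1}
$$
*for every $z\in\mathbb X$ with $\min_i\varrho(z,\lambda_i)\ge\delta/2$.*

These lemmas are proved in Appendices A, B and C.

## 4 Mean-square Stabilizability

Choose one Fekete partition $(S_1^{\mathbf n},\dots,S_r^{\mathbf n})$ of each type, and set
$$
\mathcal F=\bigcup_{\mathbf n}\ \prod_{j=1}^r\big(0,\ \hat p_j(S_j^{\mathbf n})\big).
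$$
This set depends only on the poles and zeros. The partitions depend only on the poles.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $\kappa$ be given by (4), and let*
$$
C=\Big(\frac{25n^2\kappa}{\delta^4}\Big)^{r-1}\max_j\frac{4z_j^4}{z_j^2-1}.
$$
*With probability at least $1-\varepsilon$,*
$$
C^{-1}\mathcal F\ \subset\ \mathcal P\ \subset\ C\,\mathcal F .
$$

The proof is in Appendix D. Taking products of the coordinates gives the blocking probability.

**Corollary 1.** *Put $\beta_F=\max_{\mathbf n}\prod_j\hat p_j(S_j^{\mathbf n})$. On the event of Theorem 1,*
$$
C^{-r}\beta_F\le\beta\le C^r\beta_F .
$$

Under Assumption 2, all entries of all $b_i$ are almost surely nonzero. Each input then controls every unstable mode, so a Wonham form places all unstable poles in its first block. The hyper-rectangles of [1] are thus the $r$ members of $\mathcal F$ with only one nonempty class.

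To describe the other members for large $n$, write
$$
U^\nu(z)=\int g(z,\lambda)\,d\nu(\lambda),\qquad I(\nu)=\int U^\nu\,d\nu
$$
for the Green potential and energy of a measure $\nu$. Consider a sequence of plants satisfying Assumptions 1 and 2, with $r$, $\theta$ and the zeros fixed. Suppose that the poles lie in a fixed compact set $E\subset\{1<|z|<\infty\}$ containing no $z_j$. Suppose also that their normalized counting measures converge weakly to $\nu$, and that
$$
\log(1/\delta)=o(n),\qquad \frac1{n^2}\sum_{i\ne l}g(\lambda_i,\lambda_l)\to I(\nu)<\infty . \tag{5}
$$
The energy condition is of the kind used in [12]. Equally spaced poles on finitely many disjoint intervals satisfy (5).

**Theorem 2.** *For such a sequence and each probability vector $t\in\mathbb R^r$, the problem*
$$
\text{minimize }\sum_{j=1}^rI(\nu_j)\quad\text{subject to}\quad\nu_j\ge0,\quad\sum_j\nu_j=\nu,\quad\nu_j(E)=t_j \tag{6}
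$$
*has a unique solution $(\nu_j^t)$. Put*
$$
h_j(t)=\max\{U^{\nu_j^t}(\infty),\ U^{\nu_j^t}(z_j)\}.
$$
*Almost surely, the following hold for all $c\in(0,\infty)^r$, with $p_j=e^{-2nc_j}$.*

1. *If some $t$ has $c_j>h_j(t)$ for all $j$, then $p\in\mathcal P$ for all large $n$.*
2. *If $p\in\mathcal P$ for infinitely many $n$, then some $t$ has $c_j\ge h_j(t)$ for all $j$.*

*Moreover, almost surely,*
$$
-\frac1{2n}\log\beta\ \to\ \min_t\sum_{j=1}^rh_j(t).
$$

The proof is in Appendix E. Each channel thus pays the larger of two potentials of its share of the poles, one measured at infinity and one at its own zero. For $r=2$, the difference $\nu_1^t-\nu_2^t$ is the signed measure of least energy that has mass $t_1-t_2$ and lies between $-\nu$ and $\nu$.

We now turn to the minimum phase case. Let
$$
\mathcal M=\prod_i|\lambda_i|,\qquad s=\sum_i\big(|\lambda_i|-|\lambda_i|^{-1}\big).
$$
It is known that $\beta=\mathcal M^{-2}$ [1], [3]. (The exponent is printed as $-1$ in Theorem 3 of the arXiv version of [1]; the determinant in its proof gives $-2$.) That result provides *some* admissible allocation of the dropout probabilities. The next one covers *every* allocation, and its bound does not involve the distances between poles.

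**Theorem 3.** *In the minimum phase case, suppose that Assumption 2 holds and let $\kappa$ be given by (4). With probability at least $1-\varepsilon$, for all $p\in(0,1)^r$,*
$$
\prod_jp_j<\frac{\mathcal M^{-2}}{(1+\kappa s)^{2(r-1)}}
\quad\Longrightarrow\quad p\in\mathcal P
\quad\Longrightarrow\quad\prod_jp_j<\mathcal M^{-2}.
$$

The proof is in Appendix F.

Some hypothesis on the directions is necessary. If every $b_i$ equals $(1,\dots,1)/\sqrt r$, the Wonham hyper-rectangles are unchanged. However, (1) gives
$$
q_j(M_D)=1+(\mathcal M^2-1)\frac{d_j^2}{\sum_kd_k^2}.
$$
Equal dropout probabilities must then lie below $r\mathcal M^{-2}$, whereas Theorem 3 allows $\mathcal M^{-2/r}$ up to a polynomial factor.

When all zeros coincide, the Wonham forms give $\beta$ up to a factor independent of $n$. Indeed, (2) and Hadamard's inequality at $z_1$ and at $\infty$ yield
$$
\beta\le4z_1^2(1-z_1^{-2})^{-r}\,\hat p_1(\{1,\dots,n\}).
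$$
This fails for distinct zeros.

**Example 1.** Let $r=2$, $z_1=3$, $z_2=-3$ and $\theta=1$. For even $\ell$ and $0<\tau<\sigma\le1/10$, take the $n=2\ell$ poles
$$
2+\tau i/\ell\quad\text{and}\quad-2-\sigma i/\ell,\qquad i=1,\dots,\ell .
$$
Consider partitions of type $(3\ell/2,\ell/2)$, and let $k$ be the number of positive poles in $S_2$. Two positive poles with indices $i,l$ have
$$
g=\log(1/\tau)+\log(\ell/|i-l|)+O(1),
$$
and $\sum_{i<l}\log(\ell/|i-l|)=O(\ell^2)$. Hence
$$
-\log w(\pi)=\Big[(k-\ell/2)^2+\ell^2/4-\ell/2\Big]\log(1/\tau)+O_\sigma(\ell^2),
$$
uniformly in $\tau$ and $\pi$. Since $k=\ell/2$ is feasible, a Fekete partition has
$$
|k-\ell/2|=O_\sigma\big(\ell/\sqrt{\log(1/\tau)}\big).
$$
Up to a fraction of the poles that vanishes with $\tau$, channel 2 therefore receives half of the positive poles and channel 1 receives the rest.

Now $1/\varrho(\pm3,\pm2)$ equals $5$ for equal signs and $7/5$ for opposite signs, and $1/\varrho(\infty,\pm2)=2$. Let $\ell\to\infty$, then $\tau\to0$, then $\sigma\to0$. By (2), the values of $\hat p_j^{-1/\ell}$ approach the following numbers.

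| Partition | Channel 1 | Channel 2 | Product |
|---|---|---|---|
| Wonham, input 1 first | $49$ | $1$ | $49$ |
| Wonham, input 2 first | $1$ | $49$ | $49$ |
| Fekete, type $(3\ell/2,\ell/2)$ | $\max\{8,\,49/5\}$ | $\max\{2,\,7/5\}$ | $19.6$ |

Fix $\sigma$ and then $\tau$ sufficiently small, and take $\varepsilon=1/\ell$. Then $1/\delta=O(\ell)$ and $C$ is polynomial in $\ell$. For all large even $\ell$, each Wonham rectangle has area at most $48^{-\ell}$, while
$$
\beta\ge20^{-\ell}
$$
with probability at least $1-1/\ell$. The largest Wonham volume, which [1] refers to as an upper bound of the blocking probability, can thus lie exponentially below the supremum.

## 5 Conclusion

For simple unstable poles with random directions, the mean-square stabilizable region is described, up to an explicit factor, by single-input thresholds evaluated on Fekete partitions. The Wonham forms supply only the extreme partitions. With distinct channel zeros, the other partitions can admit an exponentially larger blocking probability. We do not claim that the powers of $n$ and $\delta$ are optimal. Repeated poles and zeros shared among several inputs are not covered.

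## Appendix A Proof of Lemma 2

For a partition $\pi$, put
$$
v_{ik}=\prod_{l\in S_k\setminus\{i\}}\varrho(\lambda_i,\lambda_l).
$$
Its matrix $Y_i$ is diagonal, with entries of modulus $d_kv_{ik}$. Thus $\pi$ is aligned for $D$ exactly when
$$
d_kv_{ik}\le d_jv_{ij}\qquad\text{for all }j,k\text{ and }i\in S_j . \tag{A.1}
$$

(a) Choose a partition maximizing $w(\pi)\prod_jd_j^{|S_j|}$. Every Fekete partition of its type is also a maximizer. Moving $i$ from $S_j$ to $S_k$ multiplies the objective by $d_kv_{ik}/(d_jv_{ij})$, so (A.1) holds.

(b) Form a directed graph on the channels. For $S_j\ne\emptyset$ and $k\ne j$, include the edge $j\to k$ with weight
$$
\gamma_{jk}=\max_{i\in S_j}v_{ik}/v_{ij}.
$$
Take a simple cycle $j_1\to\dots\to j_m\to j_1$, and let $i_a\in S_{j_a}$ attain the weight of its $a$-th edge. Move every $i_a$ to $S_{j_{a+1}}$, with indices read cyclically. This preserves the type and multiplies $w$ by
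$$
\prod_a\frac{\gamma_{j_aj_{a+1}}}{\varrho(\lambda_{i_a},\lambda_{i_{a+1}})}.
$$
For a Fekete partition this factor is at most one. Since $\varrho<1$, the product of the weights on every cycle is less than one.

Let $d_j$ be the largest product of weights along a walk starting at $j$, the empty walk having product one. Then $1\le d_j<\infty$ and $d_j\ge\gamma_{jk}d_k$, which is (A.1). ∎

## Appendix B Proof of Lemma 3

*Removing $D$.* Let $k_i$ be the scalar reproducing kernel at $\lambda_i$, normalized to have norm one. Define
$$
\Omega_D(b)=(Db_1^*k_1)\wedge\dots\wedge(Db_n^*k_n)\in\wedge^n\mathcal H_2 .
$$
The orthogonal complement of the vectors $Db_l^*k_l$, $l\ne i$, is $M_D^{(i)}\mathcal H_2$. For a row $x$, the projection of $Dx^*k_i$ onto this space has norm
$$
\|M_D^{(i)}(\lambda_i)^*Dx^*\|=\|xY_i\|.
$$
Let $b[i\leftarrow x]$ denote the list with only $b_i$ replaced by $x$. It follows that
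$$
\|\Omega_D(b[i\leftarrow x])\|=v\,\|xY_i\|, \tag{B.1}
$$
where $v>0$ does not depend on $x$.

The space $\mathcal H_2$ is the orthogonal sum of its $r$ coordinate subspaces. Accordingly, $\wedge^n\mathcal H_2$ is an orthogonal sum over types, and $\wedge^nD$ acts on the summand of type $\mathbf n$ as the scalar $\prod_jd_j^{n_j}$. If $\Omega_{\mathbf n}(b)$ denotes the component of $\Omega_I(b)$ in that summand, then
$$
\|\Omega_D(b)\|^2=\sum_{\mathbf n}\Big(\prod_jd_j^{2n_j}\Big)\|\Omega_{\mathbf n}(b)\|^2 .
$$
By (B.1), alignment holds for every $D$ if, for all $i$ and $\mathbf n$,
$$
\sup_{\|x\|=1}\|\Omega_{\mathbf n}(b[i\leftarrow x])\|\le\kappa\|\Omega_{\mathbf n}(b)\| . \tag{B.2}
$$

Fix $i$ and $\mathbf n$, and condition on the directions of all poles other than $\lambda_i$ and $\bar\lambda_i$. We show that (B.2) fails with probability at most $8r/\kappa$ when $b_i$ is uniform.

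*A real pole.* The map $T(x)=\Omega_{\mathbf n}(b[i\leftarrow\bar x])$ is linear, and we may assume that it is nonzero. Some unit column $a$ satisfies $\|T(x)\|\ge\|T\|\,|xa|$ for all $x$. The real or imaginary part of $a$ has norm at least $1/\sqrt2$. A coordinate of a uniform real unit vector lies in $(-y,y)$ with probability at most $\sqrt r\,y$. The failure probability is therefore at most $\sqrt{2r}/\kappa$.

*A nonreal pole.* Replace the directions of $\lambda_i$ and $\bar\lambda_i$ by $\bar x$ and $\bar y$. This makes $\Omega_{\mathbf n}$ a bilinear map $T(x,y)$, again assumed nonzero. Failure implies
$$
\|T(\bar b_i,b_i)\|<\|T\|/\kappa .
$$
Pairing $T$ with a suitable unit vector gives a matrix $Q$ with $\|Q\|=\|T\|$ and $|xQy^T|\le\|T(x,y)\|$. Write $Q=H_1+\mathrm iH_2$ with $H_1,H_2$ Hermitian. One of them has norm at least $\|T\|/2$. Rescale it, changing sign if needed, so that its eigenvalues are $1=\omega_1\ge\dots\ge\omega_r\ge-1$. Failure then implies
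$$
\Big|\sum_k\omega_k\xi_k\Big|<2/\kappa\le1/2,
$$
where $\xi$ is uniform on the probability simplex.

This is impossible unless $\omega_r<1/2$. In that case, given $\xi_2,\dots,\xi_{r-1}$, the sum is uniform on an interval of length at least $(\xi_1+\xi_r)/2$. The variable $\xi_1+\xi_r$ has the $\mathrm{Beta}(2,r-2)$ distribution, or equals one if $r=2$. Its reciprocal therefore has mean $r-1$. Hence the failure probability is at most $8(r-1)/\kappa$.

Under Assumption 2 these bounds are multiplied by at most $\theta$. A union bound over the at most $n(n+1)^{r-1}$ pairs $(i,\mathbf n)$ completes the proof. ∎

## Appendix C Proof of Lemma 4

We first record a maximum principle.

**Lemma 5.** *Let $F$ be a rational matrix, analytic on the closure of $\mathbb X$ except for at most simple poles at the $\lambda_i$. Suppose that $\|F\|\le1$ on the unit circle, and put $R_i=(m_{\lambda_i}F)(\lambda_i)$. Then, for $z\in\mathbb X$ other than the poles,*
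$$
\|F(z)\|\le1+\sum_i\|R_i\|\big(\varrho(z,\lambda_i)^{-1}-\varrho(z,\lambda_i)\big).
$$

*Proof.* The matrix $F-\sum_iR_i\big(m_{\lambda_i}^{-1}-\overline{m_{\lambda_i}}\big)$ is harmonic on $\mathbb X$ and equals $F$ on the circle. Its norm is therefore at most one. ∎

We apply this to all exterior powers of $N$. Let
$$
\mathbb K=\{z\in\overline{\mathbb X}:\varrho(z,\lambda_i)\ge\delta/2\text{ for all }i\},\qquad
u_k=\max_{z\in\mathbb K}\|\wedge^kN(z)\| .
$$
The matrix $N$ is unitary on the circle and $|\det N|\equiv1$. Thus $1\le u_k<\infty$ and $u_0=u_r=1$.

*Step 1: the residues.* Fix $i$ and $1\le k\le r-1$. Apply (1) to $M_D$ and $M_\pi$, using primes for the objects belonging to $M_\pi$. Then
$$
N=V_i^{-1}N_iV_i',\qquad N_i=(M_D^{(i)})^{-1}M_\pi^{(i)},\qquad Z:=N_i(\lambda_i)=Y_i^{-1}Y_i' .
$$
Let $P$ and $P'$ be the orthogonal projections of $\wedge^k\mathbb C^r$ onto $\eta_i\wedge(\wedge^{k-1}\mathbb C^r)$ and $\eta_i'\wedge(\wedge^{k-1}\mathbb C^r)$. We have
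$$
\wedge^kV_i^{-1}=I-P+m_{\lambda_i}^{-1}P,\qquad\wedge^kV_i'=I-P'+m_{\lambda_i}P' .
$$
So $\wedge^kN$ has at most a simple pole at $\lambda_i$, and its coefficient in Lemma 5 is
$$
R_{ki}=P(\wedge^kZ)(I-P').
$$

*Step 2: two bounds on each residue.* A unit vector in the range of $P$ has the form $\eta_i\wedge\omega$ with $\|\omega\|=1$. Its image under $\wedge^kZ^*$ is $Z^*\eta_i\wedge(\wedge^{k-1}Z^*)\omega$. Hence
$$
\|R_{ki}\|\le\|\eta_i^*Z\|\,\|\wedge^{k-1}Z\| . \tag{C.1}
$$

Next let $\omega$ be a unit vector in the range of $I-P'$, which is $\wedge^k(\eta_i'^\perp)$. Put $W=Z(\eta_i'^\perp)$. Then $(\wedge^kZ)\omega\in\wedge^kW$, and the distance from $Z\eta_i'$ to the hyperplane $W$ is $1/\|\eta_i'^*Z^{-1}\|$. Splitting $Z\eta_i'$ into its components in $W$ and $W^\perp$ gives
$$
\|\wedge^{k+1}Z\|\ge\|Z\eta_i'\wedge(\wedge^kZ)\omega\|\ge\frac{\|(\wedge^kZ)\omega\|}{\|\eta_i'^*Z^{-1}\|}.
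$$
Therefore
$$
\|R_{ki}\|\le\|\eta_i'^*Z^{-1}\|\,\|\wedge^{k+1}Z\| . \tag{C.2}
$$

By (1) and the two alignment hypotheses,
$$
\|\eta_i^*Z\|=\frac{\|b_iY_i'\|}{\|b_iY_i\|}\le\kappa\frac{\|Y_i'\|}{\|Y_i\|},\qquad
\|\eta_i'^*Z^{-1}\|=\frac{\|b_i'Y_i\|}{\|b_i'Y_i'\|}\le\frac{\|Y_i\|}{\|Y_i'\|}.
$$
The unknown ratio cancels when (C.1) and (C.2) are multiplied:
$$
\|R_{ki}\|^2\le\kappa\,\|\wedge^{k-1}Z\|\,\|\wedge^{k+1}Z\| . \tag{C.3}
$$

*Step 3: closing the estimates.* The disc $\varrho(z,\lambda_i)\le\delta/2$ contains no pole of $N_i$. Its boundary lies in $\mathbb K$ by the triangle inequality. On this boundary, $N_i=V_iNV_i'^{-1}$ gives
$$
\|\wedge^lN_i\|\le2u_l/\delta,\qquad0\le l\le r .
$$
By the maximum principle, the same bound holds for $\|\wedge^lZ\|$. Now (C.3) and Lemma 5 yield
$$
u_k\le1+\frac{4n\sqrt\kappa}{\delta^2}\sqrt{u_{k-1}u_{k+1}}\le L\sqrt{u_{k-1}u_{k+1}} .
$$
The sequence $\log u_k-k(r-k)\log L$ is therefore convex. It vanishes at $k=0$ and $k=r$, so $u_k\le L^{k(r-k)}$.

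Finally, $\|N^{-1}\|=\|\wedge^{r-1}N\|$ because $|\det N|=1$. The cases $k=1$ and $k=r-1$ prove the lemma. ∎

## Appendix D Proof of Theorem 1

Work on the event of Lemma 3. Suppose that $\pi$ is aligned for $D$. Since $M_D^{-1}e_j=NM_\pi^{-1}e_j$, Lemma 4 at $\infty$ and $z_j$ gives
$$
L^{-(r-1)}\le a_j(M_D)/a_j(M_\pi)\le L^{r-1}.
$$
By (2) and (3),
$$
C^{-1}\le q_j(M_D)\,\hat p_j(S_j)\le C,\qquad j=1,\dots,r . \tag{D.1}
$$

Let $p\in\mathcal P$. Take $D$ from Lemma 1 and a type $\mathbf n$ from Lemma 2(a). Then
$$
p_j<1/q_j(M_D)\le C\hat p_j(S_j^{\mathbf n}),
$$
so $p\in C\mathcal F$.

Conversely, suppose that $p_j<C^{-1}\hat p_j(S_j^{\mathbf n})$ for some $\mathbf n$ and all $j$. Take $D$ from Lemma 2(b). Then (D.1) gives $p_jq_j(M_D)<1$, and $p\in\mathcal P$ by Lemma 1. ∎

## Appendix E Proof of Theorem 2

Associate with a partition the $r$ measures that give mass $1/n$ to each pole of the respective class. The first three steps apply along any subsequence.

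*Convergence of energies.* Suppose that these measures converge to $(\nu_1,\dots,\nu_r)$. Truncating $g$ from above shows that, for all $j,k$,
$$
\liminf\frac1{n^2}\sum_{\substack{i\in S_j,\ l\in S_k\\ i\ne l}}g(\lambda_i,\lambda_l)\ge\iint g\,d\nu_j\,d\nu_k .
$$
By (5), the sum of the discrete energies over $j,k$ tends to $I(\nu)$. This is also the sum of the right-hand sides. Each discrete energy must therefore converge to its right-hand side. In particular,
$$
-\frac2{n^2}\log w(\pi)\to\sum_jI(\nu_j). \tag{E.1}
$$

*Approximation.* Let types with $\mathbf n/n\to t$ be prescribed. Every feasible point of (6) is a limit of partitions of these types. To see this, cut $E$ into finitely many small cells with $\nu$-null boundaries. In each cell $Q$ with $\nu(Q)>0$, divide the poles in the proportions $\nu_j(Q)/\nu(Q)$, up to rounding. Assign the other poles arbitrarily. Let the cell diameters tend to zero sufficiently slowly, and move $o(n)$ poles to correct the type.

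*Convergence of Fekete partitions.* By the preceding two steps, every weak limit of Fekete partitions with $\mathbf n/n\to t$ solves (6). Such limits exist by compactness. The Green energy is strictly positive on nonzero differences of compactly supported measures of finite energy [9, Section II.5]. The objective in (6) is thus strictly convex, and the solution is unique.

The functions $g(\infty,\cdot)$ and $g(z_j,\cdot)$ are continuous on $E$. Hence (2) gives
$$
-\frac1{2n}\log\hat p_j(S_j^{\mathbf n})\to h_j(t)\qquad\text{whenever }\mathbf n/n\to t . \tag{E.2}
$$

*Passage to the region.* Apply Theorem 1 with $\varepsilon=n^{-2}$. By the Borel–Cantelli lemma, its inclusions hold almost surely for all large $n$. By (5), $\log C=o(n)$.

Assertion 1 follows from the inner inclusion by choosing types with $\mathbf n/n\to t$. For assertion 2, take the types supplied by the outer inclusion, pass to a subsequence on which $\mathbf n/n$ converges, and use (E.2).

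Finally, (E.2) shows that
$$
\limsup\Big(-\frac1{2n}\log\beta_F\Big)\le\sum_jh_j(t)
$$
for every $t$. Passing to a convergent subsequence of maximizing types shows that the lower limit equals $\sum_jh_j(t)$ for some $t$. The minimum is therefore attained and equals the limit. Corollary 1 transfers this limit to $\beta$. ∎

## Appendix F Proof of Theorem 3

Here $q_j(M_D)$ is the squared norm of the $j$-th column of $M_D^{-1}(\infty)$, and $|\det M_D^{-1}(\infty)|=\mathcal M$. Hadamard's inequality gives $\prod_jq_j\ge\mathcal M^2$. With Lemma 1 this proves the second implication, as in [1].

For the first implication, work on the event of Lemma 3. We may also assume that every entry of every $b_i$ is nonzero.

*A reverse Hadamard inequality.* Apply Lemma 5 to $F=M_D^{-1}e_je_j^TM_D$. Since $D$ commutes with $e_je_j^T$, (1) gives
$$
R_i=\eta_i\eta_i^*Y_i^{-1}e_je_j^TY_i(I-\eta_i\eta_i^*).
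$$
As $\eta_i^*Y_i^{-1}=b_i/\|b_iY_i\|$, alignment implies $\|R_i\|\le\kappa$. Evaluating at infinity, we obtain
$$
\|M_D^{-1}(\infty)e_j\|\,\|e_j^TM_D(\infty)\|\le1+\kappa s .
$$
The distance from the $j$-th column of $M_D^{-1}(\infty)$ to the span of the other columns is $1/\|e_j^TM_D(\infty)\|$. It is thus at least $\sqrt{q_j}/(1+\kappa s)$. Gram–Schmidt orthogonalization, which leaves the first column unchanged, now yields
$$
\prod_jq_j(M_D)\le(1+\kappa s)^{2(r-1)}\mathcal M^2\qquad\text{for all }D>0 . \tag{F.1}
$$

*Matching the given probabilities.* Let $d=(d_1,\dots,d_r)$ range over the closed probability simplex. The rows $b_iD$ never vanish, so the recursion (1) defines $q_j(M_D)$ continuously there. We have $q_j\ge1$ because $\|M_D(\infty)\|\le1$. If $d_j=0$, induction in (1) gives $M_De_j=e_j$, and so $q_j=1$.

Since $\prod_jq_j\ge\mathcal M^2>1$, the map
$$
d\mapsto\frac{(\log q_1,\dots,\log q_r)}{\sum_k\log q_k}
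$$
is a continuous self-map of the simplex. It takes every face into itself, so it has degree one and is onto. Hence there are $d$ and $\chi>0$ with
$$
q_j(M_D)=p_j^{-\chi},\qquad j=1,\dots,r .
$$
Every $q_j$ exceeds one, so $D>0$. The hypothesis on $\prod_jp_j$ and (F.1) force $\chi<1$. Thus $p_jq_j(M_D)<1$ for all $j$, and Lemma 1 gives $p\in\mathcal P$. ∎
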